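# A short proof of the additive scaling theorem for the DIRECT algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** Finkel and Kelley showed that, for a Lipschitz objective, DIRECT does not select a smallest hypercube centered at the best point if its size is below an explicit threshold and a larger hyperrectangle is centered on its stencil. We give a simpler proof, with the same threshold, consisting of one observation on side lengths and one chain of inequalities. The same chain proves their worst-case theorem. An example shows that the threshold cannot be improved when the dimension is at least two and the balance parameter is positive.

**Keywords** DIRECT · Global optimization · Additive scaling

## 1 Introduction

The DIRECT algorithm of Jones, Perttunen and Stuckman [4] minimizes a function over a box using function values alone. It keeps a partition of the box into hyperrectangles and repeatedly divides those that pass a selection test. The test asks for a predicted improvement of at least $\epsilon|f_{\min}|$, where $f_{\min}$ is the best known value and $\epsilon$ is a balance parameter. Adding a constant to the objective can therefore change the search.

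With the box normalized as usual, the problem is

$$\min_{x\in\Omega} f(x),\qquad \Omega=[0,1]^n. \tag{1}$$

Throughout, $f$ has Lipschitz constant $K>0$ on $\Omega$ with respect to the Euclidean norm.

Finkel and Kelley [2] quantified the effect of an added constant in two theorems. Both concern a smallest hypercube of the partition whose center is the best point. Their main result [2, Theorem 3.1] says that, below an explicit size, this hypercube must wait for its larger stencil neighbors to be divided. The second [2, Theorem 3.2], which they credit to a referee, says that it must wait for all larger hyperrectangles if $\min_\Omega f$ is large enough.

Their proof of the main theorem works with an extremal slope, obtained by minimizing over all larger hyperrectangles. Such slopes are a standard tool for analyzing selection; see [3], and [6, Lemma 3.1] for a variant. Žilinskas [7, Sect. 5] uses the same device to show that one-dimensional DIRECT is not invariant under addition of a constant. Liu [5] studies general linear scaling. Chiter [1] argues that the smallest hypercube can be divided under a procedure involving diagonal neighbors. We consider only the standard division rule.

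Our proof uses no extremal slope and compares just two hyperrectangles. Its elementary ingredients all occur in [2]; in particular, the ratio bound (5) below appears in the proof of their second theorem. The simplification comes from estimating the *distance* to a larger hyperrectangle. The size of the hypercube then cancels, and the two theorems become cases of one statement.

Section 2 fixes the rules of the algorithm. Section 3 contains the proof and compares it with the original. Section 4, on which the proof does not depend, shows that the threshold is sharp for $n\ge2$ and $\epsilon>0$.

## 2 DIRECT

We write $\mathcal S$ for the current partition, initially $\{\Omega\}$. A hyperrectangle $T\in\mathcal S$ has center $c_T$, and its *size* $\alpha(T)$ is half the length of its diagonal. The words "larger" and "smallest" refer to size. We set $f_{\min}=\min_{T\in\mathcal S}f(c_T)$.

### 2.1 Selection

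Fix $\epsilon\ge0$. An iteration divides the hyperrectangles that satisfy the following definition from [4].

**Definition 1** A hyperrectangle $R\in\mathcal S$ is *potentially optimal* if, for some $\hat K$,

$$f(c_R)-\hat K\alpha(R)\le f(c_T)-\hat K\alpha(T)\quad\text{for all }T\in\mathcal S, \tag{2}$$

$$f(c_R)-\hat K\alpha(R)\le f_{\min}-\epsilon|f_{\min}|. \tag{3}$$

Requiring $\hat K>0$, as is often done, changes nothing below.

### 2.2 Division

A selected hyperrectangle is trisected in the directions of its longest sides, and in no others. These directions are taken one at a time, and each cut after the first is applied to the middle piece left by the previous cut. The order is determined by sampled function values and plays no part in our arguments. Since the sides of $\Omega$ have length one, every side length is a power of $1/3$.

## 3 The effect of the parameter $\epsilon$

Theorem 3.1 gives a ball around the best point that must contain no center of a larger hyperrectangle before the hypercube at that point can be selected. The main theorem of [2] is the case in which this ball contains the stencil. The second is the case in which it contains $\Omega$.

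### 3.1 A distance bound

**Theorem 3.1** *Let $f$ have Lipschitz constant $K$, let $\mathcal S$ be a partition produced by DIRECT, and let $R\in\mathcal S$ be a potentially optimal hypercube whose center $c$ satisfies $f(c)=f_{\min}$. Then every $T\in\mathcal S$ larger than $R$ satisfies*

$$\|c_T-c\|\ \ge\ \rho:=\frac{\epsilon|f(c)|}{K}\left(\sqrt{1+8/n}-1\right). \tag{4}$$

*Proof* Let $h$ be the side length of $R$. Some side of $T$ exceeds $h$, and so is at least $3h$. As only longest sides are cut, no side of length at most $h$ was cut on the way from $\Omega$ to $T$. Thus the other $n-1$ sides of $T$ are at least $h$, and

$$\frac{\alpha(T)}{\alpha(R)}\ge\sqrt{\frac{9+(n-1)}{n}}=\sqrt{1+8/n}. \tag{5}$$

Condition (3) reads $\hat K\alpha(R)\ge\epsilon|f(c)|$. Using the Lipschitz bound, then (2), and then (3) and (5), we obtain

$$K\|c_T-c\|\ \ge\ f(c_T)-f(c)\ \ge\ \hat K\alpha(R)\left(\frac{\alpha(T)}{\alpha(R)}-1\right)\ \ge\ \epsilon|f(c)|\left(\sqrt{1+8/n}-1\right). \tag{6}$$

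This is (4). ∎

### 3.2 The theorems of Finkel and Kelley

As in the proofs in [2], the hypotheses below refer to the iteration at which $R$ is tested.

**Corollary 3.2** ([2, Theorem 3.1]) *Let $f$ have Lipschitz constant $K$, let $\mathcal S$ be a partition produced by DIRECT, and let $R\in\mathcal S$ be a hypercube of side $3^{-l}$ centered at $c$. Assume that*

(i) *$\alpha(R)\le\alpha(T)$ for every $T\in\mathcal S$,*

(ii) *$f(c)=f_{\min}\ne0$,*

*and that*

$$\alpha(R)<\frac{\epsilon|f(c)|}{2K}\left(\sqrt{n+8}-\sqrt n\right). \tag{7}$$

*Then $R$ can be potentially optimal only when every hyperrectangle centered on the stencil $c\pm3^{-l}e_i$, $i=1,\dots,n$, has the same size as $R$.*

*Proof* Since $\alpha(R)=3^{-l}\sqrt n/2$, inequality (7) says that $3^{-l}<\rho$. If $R$ is potentially optimal, no hyperrectangle centered on the stencil is larger than $R$, by (4), and none is smaller, by (i). ∎

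**Corollary 3.3** ([2, Theorem 3.2]) *Let $f$, $\mathcal S$, $R$ and $c$ be as in Corollary 3.2, but without assuming* (i) *or* (7). *If $\epsilon>0$ and*

$$\min_{x\in\Omega}f(x)>\frac{K\sqrt n}{\epsilon\left(\sqrt{1+8/n}-1\right)},$$

*then $R$ can be potentially optimal only when no member of $\mathcal S$ is larger.*

*Proof* The hypothesis gives $\rho>\sqrt n$, the diameter of $\Omega$, so no $T$ can satisfy (4). ∎

When $\epsilon\le1$, which includes the customary value $10^{-4}$, Theorem 3.1 also holds without the assumption $f(c)=f_{\min}$. Indeed, $t\mapsto t-\epsilon|t|$ is then nondecreasing, so the right side of (3) is at most $f(c)-\epsilon|f(c)|$. This again gives $\hat K\alpha(R)\ge\epsilon|f(c)|$. For such $\epsilon$, a hypercube satisfying (7) is blocked by any larger stencil neighbor even after better points or smaller hyperrectangles have appeared elsewhere.

### 3.3 Comparison with the original proof

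The proof in [2] minimizes a difference quotient over the larger hyperrectangles to find the greatest slope allowed by (2). It describes the next possible size above $\alpha(R)$ and bounds the numerator and denominator of that slope at scale $3^{-l}$. It then compares the result with a rewritten form of (7) and substitutes into (3). The second theorem has its own proof, with a different minimizing hyperrectangle.

The argument above removes three parts of this work.

1. **The extremal choices.** The chain (6) holds for every admissible $\hat K$ and every larger $T$, so there is no minimizer to locate. Equation (9) of [2] treats the minimizing hyperrectangle as a stencil neighbor, which its definition does not guarantee. That step is easily repaired by bounding the minimum by a stencil term, but here it does not arise.
2. **The scale.** Neither the level $l$ nor the minimality of $R$ enters (6). Hypothesis (i) serves only to turn "no larger than" into "the same size as".
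3. **The second proof.** The two theorems differ only in whether $\rho$ is compared with $3^{-l}$ or with $\sqrt n$.

The required fact about side lengths, which is asserted in [2], is derived within the proof of Theorem 3.1.

## 4 Sharpness of the threshold

We now show that all the inequalities in (5) and (6) can be equalities at once in an actual run of DIRECT.

**Theorem 4.1** *Let $n\ge2$, $l\ge1$, $\epsilon>0$ and $K>0$. There is a function with Lipschitz constant $K$ for which, at some iteration, a hypercube $R$ of side $3^{-l}$ satisfies* (i) *and* (ii)*, the two sides of* (7) *are equal, and $R$ is potentially optimal although a larger hyperrectangle is centered on its stencil.*

*Proof* Put $h=3^{-l}$, $a=h\sqrt n/2$, $b=h\sqrt{n+8}/2$ and $c=(1/2,\dots,1/2)$. Define $M>0$ by $\epsilon M(b/a-1)=Kh$, and let

$$f(x)=M+K\min\{\|x-c\|,h\}.$$

At every iteration $f_{\min}=f(c)=M$, so $\rho=h$. The member $Q$ of $\mathcal S$ centered at $c$ is always a hypercube.

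Call a partition *coarse* if all its side lengths are at least $h$. Distinct centers are then at least $h$ apart, so every center other than $c$ has value $M+Kh$. Moreover, either $Q$ has side $h$, or $\alpha(Q)\ge3a>b$; the last inequality uses $n\ge2$.

Suppose that $\mathcal S$ is coarse and that a largest member $T$ has $\alpha(T)>b$. We claim that only members of size greater than $b$ are selected. If $P\ne Q$ is selected, then (3) forces $\hat K>0$. Since $f(c_P)\ge f(c_T)$, condition (2) gives $\alpha(P)\ge\alpha(T)>b$. If $Q$ had side $h$ and were selected, (2) and (3) would give the contradiction

$$Kh=f(c_T)-f(c)\ge\epsilon M\left(\alpha(T)/a-1\right)>Kh.$$

This proves the claim. A member of size greater than $b$ has longest side at least $3h$, so the next partition is again coarse.

The initial partition is coarse, and a coarse partition has at most $h^{-n}$ members. Every iteration divides something, because the member with the lowest center value among those of greatest size satisfies (2) and (3) for large $\hat K$. Hence DIRECT reaches a coarse partition with all sizes at most $b$, having divided only hyperrectangles of size greater than $b$.

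In this partition $R=Q$ has side $h$ and satisfies (i) and (ii). The two sides of (7) are equal because $\rho=h$. In the division that created $R$, the next-to-last cut produced two hyperrectangles of size $b$ centered on the stencil of $R$, and these are still undivided. Finally, $\hat K=\epsilon M/a$ gives equality in (3), and (2) holds because, for every $T\ne R$,

$$\hat K\left(\alpha(T)-a\right)\le\epsilon M(b/a-1)=Kh=f(c_T)-f(c).$$

Thus $R$ is potentially optimal. ∎

## 5 Conclusion

For a Lipschitz objective, DIRECT cannot select a hypercube centered at the best point while a larger hyperrectangle is centered at distance less than $\rho$. This radius is proportional to $\epsilon|f_{\min}|/K$ and does not depend on the size of the hypercube. The bound follows from the single chain (6) and contains both additive scaling theorems of Finkel and Kelley with their original constants. For $n\ge2$ and $\epsilon>0$, the strict inequality in their main theorem cannot be replaced by a weak one.
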